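\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Annealed Langevin dynamics computes the nonlinear filter in polynomial time for weakly curved systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inferring the hidden state of a high-dimensional nonlinear system is a basic task in sequential learning. Particle filters can need exponentially many samples, and Kalman-type filters keep a bias that more computation does not remove. We show that the true filter can be sampled to total variation error $\epsilon$, on average over the data, in time polynomial in the dimension $d$, the horizon $T$ and $1/\epsilon$. The linearized system must be detectable, and the curvature of the model, measured in units of the noise, must be at most of order $1/\sqrt{\log(dT/\epsilon)}$. The dynamics need not be contractive, and the posterior may have exponentially many modes. The algorithm is annealed Langevin dynamics started from a Gaussian model, and its analysis needs strong convexity only in a small ball around the true trajectory. The curvature condition is optimal up to a constant factor. Above it, filtering takes exponentially many evaluations of the model and is as hard as inverting a one-way function.
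\end{abstract}

\section{Introduction}

Many learning problems involve a state that evolves over time and is seen only through noisy measurements. The conditional law of the state given the measurements so far is called the \emph{filter}. It determines the Bayes-optimal prediction, and it is the belief state of an agent acting under partial observation. Sampling the hidden trajectory is also the inference step in fitting latent dynamical models. Despite this central role, little is known about when these laws can be computed efficiently in high dimension.

Linear systems with Gaussian noise are the main exception. Their filter is Gaussian, and the Kalman recursion \cite{kalman} computes it in polynomial time. For nonlinear systems, the standard methods give up either efficiency or accuracy. Particle filters converge to the true filter, but the bootstrap particle filter needs exponentially many particles even on linear models \cite{bengtsson}. Extended and ensemble Kalman filters are cheap, but their error bounds contain a term that vanishes only when the nonlinearity does \cite{picard,calvello}.

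This leaves the following question. \emph{For which nonlinear systems can the true filter be sampled, to any prescribed accuracy, in time polynomial in the dimension and the horizon?} It is the computational form of the curse-of-dimensionality problem studied by Rebeschini and van Handel \cite{rvh}. To our knowledge it has been open even for nearly linear systems, unless the model has product or log-concave structure.

\paragraph{Our Contributions.}
We determine, up to a constant factor, how much curvature polynomial-time filtering can tolerate in detectable systems. Curvature is measured by the Lipschitz constant $\kappa$ of the Jacobians in Frobenius norm, with the noise normalized to unit variance. For neural layers and lattice models, $\kappa$ does not grow with the dimension. We give a polynomial-time sampler when $\kappa\lesssim1/\sqrt{\log(dT/\epsilon)}$ (Theorem \ref{thm:main}) and prove hardness at a constant multiple of this level (Theorem \ref{thm:hard}).

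Our starting point is an idea that Han, Razaviyayn and Xu \cite{hrx}, building on \cite{qu}, used for nearly linear-quadratic control. They initialize at the solution of a linear problem and show that, near the target, the strong convexity of the linear part dominates the curvature of the nonlinear part. A local gradient method then finds the global solution. We carry this idea from control to estimation. The obstacle is that posterior samples are far apart and the noise has norm of order $\sqrt d$, so the direct bound on the Hessian requires $\kappa\lesssim d^{-1/2}$. We remove it with a general result (Theorem \ref{thm:track}): along a slowly changing sequence of posteriors, strong convexity in a polynomially small ball around the \emph{ground truth} is enough for sampling. At the ground truth the noise is independent of the state, and matrix concentration replaces $\sqrt d$ by $\sqrt{\log d}$.

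\paragraph{Related Work.}
Three lines of research bear on our results.

First, there is a large literature on high-dimensional filtering. The block particle filter of \cite{rvh} has dimension-free error on local marginals of weakly interacting lattice models. Its bias is reduced by enlarging the blocks, at a cost exponential in the block size. Tempering and conditional sequential Monte Carlo have been shown to be stable in high dimension for product models \cite{beskos,finke}, and Langevin moves are used inside filters in \cite{septier}. For nearly Gaussian and nearly linear models, \cite{carrillo,calvello} bound the error of the ensemble Kalman filter in terms of the distance from the linear Gaussian case. The recent time-uniform guarantees of \cite{cheng} concern linear models. Our guarantee covers the joint law of all coordinates, needs no spatial structure, and does not force the error to be as large as the nonlinearity.

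Second, our algorithm is a Langevin method. Polynomial bounds are known for log-concave targets \cite{dalalyan,durmus}, also in online form \cite{lee}, and we use the standard synchronous coupling from this literature. Nickl and Wang \cite{nickl} treat a nonlinear inverse problem by proving log-concavity on a region that holds almost all of the posterior mass and initializing inside it. Without a good initialization, local chains can be exponentially slow \cite{bandeira}. The closest algorithm to ours is that of Xun, Gupta and Price \cite{xun}. They anneal through noisier copies of a linear measurement, for priors that are globally or locally log-concave. We use the same device for the observations, where it is a form of stochastic localization \cite{eldan}. Annealing has also been analyzed through weak Poincar\'e inequalities \cite{huang}. We need neither a convex region of large mass nor a functional inequality. We rely instead on the fact that the ground truth is an exact posterior sample, which is used in statistical physics to start dynamics in equilibrium \cite{zdeborova}.

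Finally, Gupta et al.\ \cite{gupta} showed that posterior sampling can be as hard as inverting a one-way function. Our lower bound follows their plan. What we add is a way to hide the input of the function in a system that is uniformly detectable and has small curvature. The mechanism is the cycle slip, familiar from phase tracking.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\TV\in[0,1]$ for total variation distance. For a vector-valued map $\Phi$, the Jacobian is $D\Phi$, and $\Phi''(x)[a]=\sum_ia_i\nabla^2\Phi_i(x)$. The symbols $\lesssim$ and $\gtrsim$ hide constants, and $\tilde O$ also hides logarithms.

\section{Problem Setup}

We consider states $X_t\in\R^n$ and observations $Y_t\in\R^m$ generated by
\begin{equation}\label{eq:model}
X_t=F_t(X_{t-1})+W_t,\qquad Y_t=H_t(X_t)+V_t,\qquad t=1,\dots,T.
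\end{equation}
Here $X_0=x_0$ is known, and the $W_t$ and $V_t$ are independent standard Gaussian vectors. Thus $X_1$ plays the role of a Gaussian initial state. Other nonsingular noise covariances reduce to \eqref{eq:model} by a linear change of variables. We put $d=n+m$.

Let $\pi_t$ be the conditional law of $X_{1:t}=(X_1,\dots,X_t)$ given $Y_{1:t}$. Its last marginal is the filter. An algorithm may evaluate $F_t$, $H_t$ and their Jacobians, do arithmetic, and draw Gaussian variables. After reading $Y_{1:t}$, it outputs a random path with conditional law $\widehat\pi_t$. The objective is
\begin{equation}\label{eq:goal}
\E\,\TV(\widehat\pi_t,\pi_t)\le\epsilon\qquad\text{for all }t\le T,
\end{equation}
where the expectation is over observations drawn from \eqref{eq:model}. The same bound then holds for the filter, and independent runs give Monte Carlo estimates of any bounded statistic.

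\section{Proposed Algorithm}\label{sec:alg}

The negative log-density of $\pi_t$ is nonconvex, so we approach it through a sequence of models. The first is a standard Gaussian. We then switch on the transitions and the observations gradually, in their order in time.

\paragraph{Annealing Path.}
Fix an integer $J$ and let $K=2JT$. At stage $k\in\{0,\dots,K\}$, the transition and the observation at time $t$ have strengths
\[
\lambda_t=[k/J-(2t-2)]_0^1,\qquad s_t=[k/J-(2t-1)]_0^1,
\]
where $[\cdot]_0^1$ clips to $[0,1]$. So $\lambda_1,s_1,\lambda_2,s_2,\dots$ rise from $0$ to $1$ one after another, in steps of $1/J$.

To weaken an observation, the algorithm adds noise to it. It draws independent standard Brownian bridges $\bar B_t$ in $\R^m$, at the multiples of $1/J$, and sets
\[
Y_t(s)=sY_t+\bar B_t(s),\qquad 0\le s\le1 .
\]
The potential of stage $k$ is the following function of $x=(x_1,\dots,x_T)\in\R^{nT}$:
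\begin{equation}\label{eq:U}
U_k(x)=\sum_{t=1}^T\Big(\tfrac12\norm{x_t-\lambda_tF_t(x_{t-1})}^2+\tfrac{s_t}2\norm{H_t(x_t)}^2-\langle Y_t(s_t),H_t(x_t)\rangle\Big).
\end{equation}
Let $\nu_k$ be the probability measure with density proportional to $e^{-U_k}$. Then $\nu_0$ is standard Gaussian, and $\nu_{2Jt}$ is the product of $\pi_t$ with a standard Gaussian on the remaining blocks.

\paragraph{Langevin Updates.}
Algorithm \ref{alg} takes $S$ noisy gradient steps on each potential in turn. The stages up to $2Jt$ use only $Y_{1:t}$, so it runs online.

\begin{algorithm}[ht]
\caption{Annealed Langevin Filter}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} resolution $J$, steps per stage $S$, step size $h$, and output noise $\eta$.
\STATE Set $x=0$.
\FOR{$k=0,1,\dots,K$}
\STATE Repeat $S$ times: $x\leftarrow x-h\nabla U_k(x)+\sqrt{2h}\,\zeta$, with a fresh standard Gaussian $\zeta$.
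\STATE If $k=2Jt$ for some $t\ge1$, output $x_{1:t}+\eta\zeta'$, with a fresh standard Gaussian $\zeta'$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next section establishes three facts.
\begin{itemize}
\item Each $\nu_k$ is the exact posterior of a random path $X^k$ built from the true noise.
\item With high probability, $U_k$ is strongly convex in a small ball around $X^k$.
\item These two properties force the algorithm to stay close to an exact sample of $\nu_k$.
\end{itemize}

\section{Main Results}

We first state our assumptions. We then describe the landscape of the potentials, prove that Algorithm \ref{alg} converges, and give the matching lower bound.

\begin{Assumption}\label{ass:smooth}
There are $L\ge1$ and $\kappa\in(0,1]$ such that each map $\Phi\in\{F_t,H_t:t\le T\}$ is $C^2$ and satisfies, for all $x,x',a$,
\begin{gather*}
\norm{D\Phi(x)}\le L,\qquad \norm{D\Phi(x)-D\Phi(x')}_F\le\kappa\norm{x-x'},\\
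\norm{\Phi''(x)[a]-\Phi''(x')[a]}\le L\norm a\norm{x-x'}.
\end{gather*}
\end{Assumption}

Only the curvature $\kappa$ will need to be small. Although it is defined by a Frobenius norm, it is dimension-free in common models.

\begin{Example}
\begin{enumerate}[(a)]
\item The map $Ax+\Theta_1\phi(\Theta_2x)$, with $\phi$ applied entrywise, has curvature at most $\norm{\Theta_1}\norm{\Theta_2}^2\sup|\phi''|$.
\item If each input affects at most $b$ outputs and $\norm{\nabla^2\Phi_i}\le c$ for all $i$, the curvature is at most $c\sqrt b$.
\item If both noises have standard deviation $\theta$, normalizing them multiplies the curvature by $\theta$ and leaves the set of Jacobians unchanged.
\end{enumerate}
\end{Example}

\begin{proof}
In (a), a difference of Jacobians is $\Theta_1\,\mathrm{diag}(\phi'(\Theta_2x)-\phi'(\Theta_2x'))\,\Theta_2$, and the Frobenius norm of a diagonal matrix is the Euclidean norm of its diagonal. In (b), sum the squared changes in the rows of the Jacobian; each coordinate of $x-x'$ is counted at most $b$ times. In (c), the normalized map is $\Phi(\theta x)/\theta$.
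\end{proof}

Our second assumption is that the linearized system is uniformly detectable. A perturbation of the path must either violate the linearized dynamics or appear in the observations. Conditions of this type are standard for the extended Kalman filter \cite{picard}.

\begin{Assumption}\label{ass:detect}
There is $\sigma\in(0,1]$ such that the following holds for every path $x$, with $A_j=DF_j(x_{j-1})$ and $C_j=DH_j(x_j)$. For every $t\le T$ and $v_1,\dots,v_t\in\R^n$, with $v_0=0$,
\begin{equation}\label{eq:detect}
\sum_{j\le t}\norm{v_j-A_jv_{j-1}}^2+\sum_{j<t}\norm{C_jv_j}^2\ge\sigma\sum_{j\le t}\norm{v_j}^2 .
\end{equation}
\end{Assumption}

\begin{Example}\label{ex:detect}
Let $0\le\rho<1$ and $\gamma\ge0$.
\begin{enumerate}[(a)]
\item Suppose that for each $j<T$ and $x$, some matrix $\Gamma$ with $\norm\Gamma\le\gamma$ satisfies $\norm{DF_{j+1}(x)-\Gamma DH_j(x)}\le\rho$. Then one may take $\sigma=(1-\rho)^2/(1+\gamma^2)$. If $DH_j^\top DH_j\succeq c^2I$, this holds for any $L$-Lipschitz dynamics, with $\rho=0$ and $\gamma=L/c$.
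\item Let $F_t(x)=Ax+f_t(x)$ and $H_t(x)=Cx+g_t(x)$, where $f_t$ and $g_t$ are $\ell$-Lipschitz. Suppose $\norm\Gamma\le\gamma$ and $\norm{(A-\Gamma C)^j}\le c\rho^j$ for all $j\ge0$. If $\ell\le(1-\rho)/(2c(1+\gamma))$, one may take $\sigma=(1-\rho)^2/(4c^2(1+\gamma^2))$.
\end{enumerate}
\end{Example}

\begin{proof}
Let $Q$ be the left side of \eqref{eq:detect} and let $\Gamma_j$ be the gain at $x_j$. Then $v_1=e_1$ and $v_j=(A_j-\Gamma_{j-1}C_{j-1})v_{j-1}+e_j$ for $j\ge2$, where $e_j=(v_j-A_jv_{j-1})+\Gamma_{j-1}C_{j-1}v_{j-1}$. The sequence $e$ satisfies $\norm e^2\le(1+\gamma^2)Q$. In case (a) we get $\norm v\le\rho\norm v+\norm e$. For the last claim of (a), take $\Gamma=DF_{j+1}(DH_j^\top DH_j)^{-1}DH_j^\top$. In case (b), Young's convolution inequality gives $\norm v\le\frac{c}{1-\rho}(\norm e+(1+\gamma)\ell\norm v)$. Rearranging proves both bounds.
\end{proof}

Our last assumption bounds the size of the state.

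\begin{Assumption}\label{ass:size}
There is $M\ge1$ such that $\Prob(\norm{F_t(X_{t-1})}>Mu)\le e^{-u}$ for all $t\le T$ and $u\ge1$.
\end{Assumption}

For instance, if $\norm{F_t(x)}\le\norm x+b$, Gaussian concentration allows $M=\norm{x_0}+T(b+3\sqrt n)$. The running time will be polynomial in $L$ and $M$, and the curvature threshold will depend on them only through a logarithm.

These assumptions do not make the posterior log-concave or nearly Gaussian, even when $\kappa$ is a small multiple of $1/\sqrt{\log n}$.

\begin{Example}
\begin{enumerate}[(a)]
\item Let $T=1$, $F_1=0$, $R\ge25$ and $H_1(x)=R(\cos(5x_i/R),\sin(5x_i/R))_{i\le n}$. Then $\sigma=1$ and $\kappa=25/R$. The posterior has at least $3^n$ modes with probability at least $1-ne^{-R^2/8}$.
\item Let $T=2$, $F_1=0$, $H_t=0$, and $F_2(x)=\kappa\cos x$ entrywise. For small $\kappa$, the relative entropy of the filter at time $2$ with respect to any Gaussian is $\gtrsim n\kappa^6$.
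\end{enumerate}
\end{Example}

\begin{proof}
In (a) the potential is a sum over coordinates. The $i$th term has derivative $x_i+5a_i\sin(5x_i/R-\theta_i)$, where $(a_i,\theta_i)$ are the polar coordinates of the $i$th observed pair. With the stated probability, all $a_i\ge R/2$. On $|x_i|<5R/2$ the phase covers an interval of length $25>7\pi$, so the derivative passes from negative to positive at least three times.

In (b) the filter is a product, and the closest Gaussian is the product with matching means and variances. The cosine of a standard Gaussian has nonzero third cumulant. So in each coordinate, the two characteristic functions at $1$ differ by $\gtrsim\kappa^3$. Apply Pinsker's inequality and sum over coordinates.
\end{proof}

\subsection{Exact Posteriors Along the Path}

Let $\cG_k$ be the $\sigma$-field generated by the values $Y_t(s_t)$ used in stages $0,\dots,k$. With the strengths of stage $k$, define the \emph{planted path} $X^k$ by
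\[
X^k_t=\lambda_tF_t(X_{t-1})+W_t .
\]
Also put $V_t(s)=sV_t+\bar B_t(s)$. The processes $V_t(\cdot)$ are independent standard Brownian motions, independent of $W$, and $Y_t(s)=sH_t(X_t)+V_t(s)$.

\begin{Proposition}\label{prop:post}
The conditional law of $X^k$ given $\cG_k$ is $\nu_k$. Moreover, with $X_0^k=x_0$,
\begin{equation}\label{eq:resid}
X^k_t-\lambda_tF_t(X^k_{t-1})=W_t,\qquad Y_t(s_t)-s_tH_t(X^k_t)=V_t(s_t).
\end{equation}
\end{Proposition}

\begin{proof}
By the order of the schedule, $\lambda_t>0$ implies $X^k_{t-1}=X_{t-1}$, and $s_t>0$ implies $X^k_t=X_t$. This gives \eqref{eq:resid}. Hence the first terms in \eqref{eq:U} sum to the negative log-density of $X^k$, up to a constant. Given $X^k=x$, the $Js_t$ revealed increments of $Y_t(\cdot)$ are independent with law $\mathcal N(H_t(x_t)/J,I/J)$, independently over $t$. Their negative log-likelihood is the rest of \eqref{eq:U}, up to a term that does not depend on $x$. Bayes' rule finishes the proof.
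\end{proof}

\subsection{Landscape and Convergence Analysis}

The following definition collects the local properties that we need.

\begin{Definition}\label{def:reg}
Fix $0<\mu\le1\le\beta$ and $0<r\le G$. A point $z$ is \emph{$k$-regular} if
\begin{enumerate}[(i)]
\item $\mu I\preceq\nabla^2U_k(x)\preceq\beta I$ whenever $\norm{x-z}\le r$;
\item $\norm{\nabla U_k(z)}\le G$;
\item $\norm{\nabla U_k(z)-\nabla U_{k-1}(z)}\le\mu r/4$, if $k\ge1$.
\end{enumerate}
Let $\mathcal R_k$ be the event that $X^k$ is $k$-regular and, if $k\ge1$, that $\norm{X^k-X^{k-1}}\le r/2$.
\end{Definition}

Given a confidence parameter $u\ge1$, set
\begin{equation}\label{eq:par1}
\begin{gathered}
\omega=2\sqrt{du},\qquad \mu=\frac\sigma2,\qquad \beta=6L^2,\qquad G=3L\omega\sqrt T,\\
r=\frac{\sigma}{20L\omega},\qquad J=\Big\lceil\Big(\frac{8L\omega}{\sigma r}\Big)^2+\frac{16LMu}{\sigma r}\Big\rceil .
\end{gathered}
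\end{equation}

\begin{Theorem}\label{thm:land}
Suppose Assumptions \ref{ass:smooth}, \ref{ass:detect} and \ref{ass:size} hold and $\kappa\le\sigma/(8\sqrt u)$. With the parameters \eqref{eq:par1}, $\Prob(\mathcal R_k)\ge1-4dTe^{-u}$ for every $k$.
\end{Theorem}

This is the counterpart of the landscape theorem of \cite{hrx}. The Hessian is a positive definite part from the linearized model, minus a remainder from the curvature. The proof uses Lemmas \ref{lem:deriv}--\ref{lem:rem}, which appear in Section \ref{sec:pf-land}.

\begin{proof}[Proof of Theorem \ref{thm:land}]
A standard Gaussian vector of dimension at most $d$ has norm at most $\sqrt d+\sqrt{2u}\le\omega$ with probability at least $1-e^{-u}$. Let $E_t$ be the remainder blocks of Lemma \ref{lem:deriv}. We work on the event that, for all $t$,
\[
\norm{W_t}\le\omega,\qquad\norm{V_t(s_t)}\le\omega,\qquad\norm{E_t(X^k)}\le\sigma/4 .
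\]
For $k\ge1$ we require one more bound. If stage $k$ raises $s_t$, it is $\norm{V_t(s_t)-V_t(s_t-1/J)}\le\omega/\sqrt J$. If stage $k$ raises $\lambda_t$, it is $\norm{F_t(X_{t-1})}\le Mu$. By Lemma \ref{lem:rem}(a) and Assumption \ref{ass:size}, the total failure probability is at most $(2T+2nT+1)e^{-u}\le4dTe^{-u}$.

Let $\norm{x-X^k}\le r$. Lemma \ref{lem:rem}(b) gives $\norm{E_t(x)}\le\sigma/4+5L\omega r=\sigma/2$ for all $t$. By Lemmas \ref{lem:deriv} and \ref{lem:gn}, the eigenvalues of $\nabla^2U_k(x)$ lie in $[\sigma/2,6L^2]$, which proves (i). By \eqref{eq:resid} and Lemma \ref{lem:deriv}, each block of $\nabla U_k(X^k)$ has norm at most $3L\omega$, which proves (ii).

Suppose stage $k$ raises $s_t$. Then $X^k=X^{k-1}$. The only nonzero block of $(\nabla U_k-\nabla U_{k-1})(X^k)$ is $-C_t^\top(V_t(s_t)-V_t(s_t-1/J))$. Its norm is at most $L\omega/\sqrt J\le\sigma r/8=\mu r/4$.

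Suppose instead that stage $k$ raises $\lambda_t$ from $\lambda'$ to $\lambda'+1/J$, and write $a=F_t(X_{t-1})$. Then $\norm{X^k-X^{k-1}}=\norm a/J\le r/2$. The gradient difference at $X^k$ is $-a/J$ in block $t$ and, if $t\ge2$, $-A_t^\top(W_t-\lambda'a)/J$ in block $t-1$. It vanishes elsewhere. Its norm is therefore at most $L(\omega+2Mu)/J\le\sigma r/8$. This proves (iii).
\end{proof}

The radius $r$ is far smaller than the spread of $\nu_k$, and the algorithm does not know $X^k$. The next theorem shows that this weak information is enough. It makes no use of the model \eqref{eq:model}.

\begin{Theorem}\label{thm:track}
Let $\cG_0\subset\dots\subset\cG_K$ be $\sigma$-fields and let $X^0,\dots,X^K$ be random vectors in $\R^N$. Suppose the conditional law $\nu_k$ of $X^k$ given $\cG_k$ has density proportional to $e^{-U_k}$, where $U_k$ is a $\cG_k$-measurable $C^2$ function whose gradient grows at most linearly. Suppose $U_0(x)=\norm x^2/2$, and $\Prob(\mathcal R_k)\ge1-\delta$ for all $k$ and some $\delta\in(0,1)$. Choose $\alpha,h,S$ with
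\begin{equation}\label{eq:cond}
0<\alpha\le\frac r2,\quad h\le\frac1{2\beta},\quad hG+2\sqrt{Nh\log\frac{2N}\delta}\le\frac{\mu\alpha}{8\beta},\quad S\ge\frac{\log(2G/\alpha)}{\mu h}.
\end{equation}
Run the Langevin updates of Algorithm \ref{alg} on $U_0,\dots,U_K$. Then the iterates can be coupled with random vectors $\bar Z^0,\dots,\bar Z^K$ so that:
\begin{enumerate}[(a)]
\item the conditional law of $\bar Z^k$ given $\cG_k$ is $\nu_k$;
\item with probability at least $1-(K+1)(K+2)S\delta$, for every $k$ the iterate at the end of stage $k$ is within $\alpha$ of $\bar Z^k$.
\end{enumerate}
\end{Theorem}

The proof runs one stationary diffusion for each stage, all driven by the same Brownian motion. Each of them has the law of the ground truth at every time, so it is likely to visit only regular points. Neighboring diffusions then stay close, and the algorithm can pass from each one to the next. We use Lemmas \ref{lem:stat} and \ref{lem:step} from Section \ref{sec:pf-track}.

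\begin{proof}[Proof of Theorem \ref{thm:track}]
Let $B$ be a standard Brownian motion in $\R^N$, independent of $\cG_K$ and all the $X^k$. Realize the noise of step $i$ as $\zeta_i=(B((i+1)h)-B(ih))/\sqrt h$. Let $x^{(i)}$ be the iterate after $i$ steps in total, so that stage $k$ consists of the steps $kS\le i<(k+1)S$. For each $k$, let $Z^k$ solve
\begin{equation}\label{eq:sde}
dZ^k(\tau)=-\nabla U_k(Z^k(\tau))\,d\tau+\sqrt2\,dB(\tau),\qquad Z^k(0)=X^k .
\end{equation}
All these diffusions start at time $0$, and each keeps its own potential throughout. Write $Z^k_i=Z^k(ih)$ and $\bar Z^k=Z^k_{(k+1)S}$. Part (a) follows from Lemma \ref{lem:stat}.

\emph{Step 1: a good event.} Consider the event that $\mathcal R_k$ holds for all $k$ and that, for all $k$ and all $0\le i<(K+1)S$,
\[
Z^k_i\text{ is $k$-regular},\qquad \sup_{\tau\le h}\sqrt2\,\norm{B(ih+\tau)-B(ih)}\le2\sqrt{Nh\log(2N/\delta)} .
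\]
Regularity at $i=0$ is part of $\mathcal R_k$. Every other regularity condition fails with probability at most $\delta$, by Lemma \ref{lem:stat}. So does each Brownian bound, by the reflection principle in each coordinate. The event therefore has the probability stated in (b), and we work on it from now on. Lemma \ref{lem:step}(b) and \eqref{eq:cond} give
\begin{equation}\label{eq:euler}
Z^k_{i+1}=Z^k_i-h\nabla U_k(Z^k_i)+\sqrt{2h}\,\zeta_i+e^k_i,\qquad\norm{e^k_i}\le\mu h\alpha/4 .
\end{equation}

\emph{Step 2: neighboring diffusions stay close.} We claim that
\begin{equation}\label{eq:neigh}
\norm{Z^k_i-Z^{k-1}_i}\le r/2\qquad\text{for }1\le k\le K,\quad 0\le i\le(K+1)S .
\end{equation}
For $i=0$ this is part of $\mathcal R_k$. Assume it for $i$, and subtract the two recursions \eqref{eq:euler}. The noise cancels. By property (iii) at $Z^k_i$, replacing $\nabla U_k(Z^k_i)$ with $\nabla U_{k-1}(Z^k_i)$ changes the result by at most $\mu hr/4$. Lemma \ref{lem:step}(a), applied to $U_{k-1}$ around $Z^{k-1}_i$, then gives
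\[
\norm{Z^k_{i+1}-Z^{k-1}_{i+1}}\le(1-\mu h)\frac r2+\frac{\mu hr}4+\frac{\mu h\alpha}2\le\frac r2 .
\]

\emph{Step 3: the algorithm follows them.} During stage $k$, put $D_i=\norm{x^{(i)}-Z^k_i}$. Whenever $D_i\le r$, Lemma \ref{lem:step}(a) and \eqref{eq:euler} yield
\begin{equation}\label{eq:rec}
D_{i+1}\le(1-\mu h)D_i+\mu h\alpha/4 .
\end{equation}
In stage $0$ this holds for any $D_i$, because $\nabla^2U_0=I$. Also $D_0=\norm{X^0}=\norm{\nabla U_0(X^0)}\le G$. So stage $0$ ends at distance at most $e^{-\mu hS}G+\alpha/4\le\alpha$ from $\bar Z^0$.

Suppose stage $k-1$ ends within $\alpha$ of $\bar Z^{k-1}$. By \eqref{eq:neigh}, stage $k$ starts with $D_{kS}\le\alpha+r/2\le r$. The recursion \eqref{eq:rec} preserves the bound $D_i\le r$. Hence stage $k$ ends at distance at most $e^{-\mu hS}r+\alpha/4\le\alpha$ from $\bar Z^k$. Induction on $k$ proves (b).
\end{proof}

We now return to filtering. Given $\epsilon\in(0,1)$, let $\Lambda=dTLM/(\sigma\epsilon)$ and $u=C_0\log\Lambda$, where $C_0$ is a sufficiently large absolute constant. In addition to \eqref{eq:par1}, set
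\begin{equation}\label{eq:par2}
\eta=\frac{\epsilon}{6L\sqrt{dT}},\quad\alpha=\min\Big\{\frac r2,\frac{\epsilon\eta}2\Big\},\quad h=\frac1T\Big(\frac{\sigma\alpha}{192L^2\omega}\Big)^2,\quad S=\Big\lceil\frac{\log(2G/\alpha)}{\mu h}\Big\rceil .
\end{equation}

\begin{Theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Suppose Assumptions \ref{ass:smooth}, \ref{ass:detect} and \ref{ass:size} hold and
\[
\kappa\le\frac{c_0\,\sigma}{\sqrt{\log\Lambda}} .
\]
Then Algorithm \ref{alg}, with the parameters \eqref{eq:par1} and \eqref{eq:par2}, takes $\Lambda^{O(1)}$ gradient steps and satisfies $\E\,\TV(\widehat\pi_t,\pi_t)\le\epsilon$ for all $t\le T$.
\end{Theorem}

Each gradient step uses $O(T)$ evaluations of the model. For fixed $L$ and $\sigma$, the number of steps is $\tilde O((d^2+M\sqrt d)\,d^2T^3\epsilon^{-4})$. For a given model, the theorem allows errors as small as $(dTLM/\sigma)\exp(-c_0^2\sigma^2/\kappa^2)$. When $T=1$, Assumption \ref{ass:detect} always holds with $\sigma=1$. The theorem then gives a sampler for nonlinear inverse problems with a Gaussian prior that needs no warm start.

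\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c_0=1/(8\sqrt{C_0})$, so that Theorem \ref{thm:land} applies. Put $\delta=4dTe^{-u}$ and $N=nT$. Each of $J$, $1/\alpha$, $1/h$ and $S$ is at most $(\Lambda u)^{c}$ for an absolute constant $c$ that does not depend on $C_0$. Since $\Lambda\ge2/\epsilon$, a large enough $C_0$ gives
\[
(K+1)(K+2)S\delta\le(\Lambda u)^{O(1)}e^{-u}\le\epsilon/2 .
\]

We check the remaining hypotheses of Theorem \ref{thm:track}. Proposition \ref{prop:post} identifies the conditional laws, and Lemma \ref{lem:deriv} shows that $\nabla U_k$ grows at most linearly. We have $h\le1/(12L^2)=1/(2\beta)$, and hence $hG\le\omega\sqrt{Th}$. Also $\log(2N/\delta)\le u$, so
\[
hG+2\sqrt{Nh\log(2N/\delta)}\le2\omega\sqrt{Th}=\frac{\sigma\alpha}{96L^2}=\frac{\mu\alpha}{8\beta}.
\]
Thus \eqref{eq:cond} holds.

Fix $k=2Jt$, and let $x$ be the iterate at the end of stage $k$. The potential $U_k$ depends only on $Y_{1:t}$, which is $\cG_k$-measurable. So both $\bar Z^k$ and $X^k$ have conditional law $\nu_k$ given $Y_{1:t}$. Apply Lemma \ref{lem:tv} conditionally on $Y_{1:t}$, keep the first $t$ blocks, and take expectations:
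\[
\E\,\TV(\widehat\pi_t,\pi_t)\le\Prob(\norm{x-\bar Z^k}>\alpha)+\frac\alpha{2\eta}+\frac\eta2\,\E\norm{\nabla U_k(X^k)} .
\]
By \eqref{eq:resid} and Lemma \ref{lem:deriv}, $\E\norm{\nabla U_k(X^k)}\le(1+L)\sqrt{nT}+L\sqrt{mT}\le3L\sqrt{dT}$. The three terms are therefore at most $\epsilon/2$, $\epsilon/4$ and $\epsilon/4$.
\end{proof}

\subsection{Hardness Above the Threshold}\label{sec:hard}

The logarithm in Theorem \ref{thm:main} excludes rare noise values that destroy local convexity. We now show that these rare values can make filtering intractable. Call a sampler \emph{accurate} if its expected total variation distance from the filter at time $T$ is at most $1/2$.

\begin{Theorem}\label{thm:hard}
Let $T$ be sufficiently large and $n\le T$. Every $f:\{0,1\}^n\to\{0,1\}^n$ defines a model \eqref{eq:model} with $m=3n$ that satisfies Assumptions \ref{ass:smooth}, \ref{ass:detect} and \ref{ass:size} with
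\[
L=2,\qquad\sigma=1/5,\qquad M=T^7,\qquad\kappa=7/\sqrt{\log T}.
\]
An evaluation of the model costs at most one evaluation of $f$ and $T^{O(1)}$ other operations. Moreover:
\begin{enumerate}[(a)]
\item a sampler that accesses the model only through evaluations, and is accurate for every $f$, needs at least $2^n/3-1$ evaluations in the worst case;
\item if $T=n$ and $f$ is a length-preserving one-way function, no polynomial-time sampler is accurate.
\end{enumerate}
\end{Theorem}

For these values of $L$, $\sigma$, $M$ and $\epsilon=1/2$, we have $\Lambda=T^{O(1)}$. Theorem \ref{thm:main} therefore covers all models with $\kappa\le c/\sqrt{\log T}$, and the two thresholds differ by an absolute factor. Taking $n=\lceil\log^2T\rceil$ in (a) shows that the dependence on $\log T$ is needed even when the dimension is much smaller than the horizon. The proof uses Lemmas \ref{lem:inst} and \ref{lem:bits} from Section \ref{sec:pf-hard}.

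\begin{proof}[Proof of Theorem \ref{thm:hard}]
\emph{The model.} Put
\[
P=\sqrt{\log T},\qquad R=\frac P{2\pi},\qquad T_2=\lceil5\log_2T\rceil,\qquad T_1=T-T_2,\qquad\Delta=2^{T_2}P .
\]
Let $x_0=0$. Let $F_t(x)=x$ for $t\le T_1$, and $F_t(x)=2x$ afterwards. The state is observed modulo $P$, through
\[
\Psi(x)=R\big(\cos(x_i/R),\sin(x_i/R)\big)_{i\le n}\in\R^{2n}.
\]
Define $\bit(x)=\lfloor x/\Delta\rfloor\bmod2\in\{0,1\}^n$, entrywise. Choose a $1$-periodic, piecewise polynomial $C^3$ function $\chi_0:\R\to[0,1]$ that vanishes within $T^{-2}$ of the integers and equals $1$ at distance at least $2T^{-2}$ from them. We may take $|\chi_0^{(j)}|\lesssim T^{2j}$ for $j\le3$. Set
\[
\chi(x)=\prod_{i\le n}\chi_0(x_i/\Delta),\qquad g(x)=T\,\chi(x)\,f(\bit(x)).
\]
Finally, let $H_t=(\Psi,0)$ for $t<T$ and $H_T=(\Psi,g)$. Lemma \ref{lem:inst} verifies the assumptions. The cost of an evaluation is clear from the formulas.

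\emph{The reduction.} Split the data into $Y'=g(X_T)+V'$, the last $n$ coordinates of $Y_T$, and the rest $Y^\circ$. Suppose we are given $c=f(b)$ for a uniformly random $b$. Simulate $Y^\circ$, which does not require $f$, and set $Y'=Tc+V'$ with fresh noise $V'$. Run the sampler on these data, and return $\bit(\widehat X)$, where $\widehat X$ is its sample of $X_T$.

Consider the condition that $f(\bit(x))$ equals $Y'/T$ rounded to the nearest integer vector. Under the true model it holds for $x=X_T$ with probability $1-o(1)$, by Lemma \ref{lem:bits}(a) and the Gaussian tail of $V'$. So for an accurate sampler run on true data, it holds for $x=\widehat X$ with probability at least $1/2-o(1)$. By both parts of Lemma \ref{lem:bits}, the simulated data are within total variation $o(1)$ of true data. In the simulation, $Y'/T$ rounds to $c$ with probability $1-o(1)$. We therefore find a preimage of $c$ with probability at least $1/3$.

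An algorithm that makes $q$ queries inverts a uniformly random permutation with probability at most $(q+1)/2^n$. This proves (a). For (b), a polynomial-time sampler reads its data to polynomially many bits. To that precision, the simulation runs in polynomial time with negligible error, so the reduction would invert $f$.
\end{proof}

\section{Proofs}

This section proves the lemmas used above.

\subsection{Proof of Theorem \ref{thm:land}}\label{sec:pf-land}

Fix a stage $k$. For a path $x$, write $A_t=DF_t(x_{t-1})$ and $C_t=DH_t(x_t)$, and define the residuals
\[
p_t(x)=x_t-\lambda_tF_t(x_{t-1}),\qquad q_t(x)=Y_t(s_t)-s_tH_t(x_t).
\]
Terms with index $T+1$ are understood to be zero, and $v_0=0$.

\begin{Lemma}[Derivatives of the Potential]\label{lem:deriv}
Block $t$ of $\nabla U_k(x)$ is $p_t-\lambda_{t+1}A_{t+1}^\top p_{t+1}-C_t^\top q_t$. Moreover, $v^\top\nabla^2U_k(x)v=\mathcal Q_x(v)-\sum_tv_t^\top E_t(x)v_t$, where
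\begin{align*}
\mathcal Q_x(v)&=\sum_t\big(\norm{v_t-\lambda_tA_tv_{t-1}}^2+s_t\norm{C_tv_t}^2\big),\\
E_t(x)&=\lambda_{t+1}F_{t+1}''(x_t)[p_{t+1}(x)]+H_t''(x_t)[q_t(x)] .
\end{align*}
\end{Lemma}

\begin{proof}
The derivative of \eqref{eq:U} in direction $v$ is $\sum_t(\langle p_t,v_t-\lambda_tA_tv_{t-1}\rangle-\langle q_t,C_tv_t\rangle)$, which gives the gradient. Differentiate once more in direction $v$. The derivatives of $p_t$ and $q_t$ produce $\mathcal Q_x$, and those of $A_t$ and $C_t$ produce the matrices $E_t$.
\end{proof}

We next check that detectability persists along the annealing path.

\begin{Lemma}[The Linearized Part]\label{lem:gn}
For all $x$ and $v$, $\sigma\norm v^2\le\mathcal Q_x(v)\le5L^2\norm v^2$.
\end{Lemma}

\begin{proof}
The upper bound follows from $(1+L)^2+L^2\le5L^2$. For $k=0$ we have $\mathcal Q_x(v)=\norm v^2$. Otherwise, let $t$ be the last index with $\lambda_t>0$. Each $j>t$ contributes exactly $\norm{v_j}^2$, and $\lambda_j=s_j=1$ for $j<t$. Put $a=A_tv_{t-1}$ and
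\[
\Xi=\sum_{j<t}\big(\norm{v_j-A_jv_{j-1}}^2+\norm{C_jv_j}^2-\sigma\norm{v_j}^2\big).
\]
Assumption \ref{ass:detect} says that $\Xi+\norm{w-a}^2-\sigma\norm w^2\ge0$ for every $w$. Taking $w=a$ gives $\Xi\ge0$. Taking $w=v_t/\lambda_t$ gives
\[
\norm{v_t-\lambda_ta}^2-\sigma\norm{v_t}^2\ge-\lambda_t^2\,\Xi\ge-\Xi .
\]
Adding the contributions of all indices proves the lower bound.
\end{proof}

For the remainder we use the Gaussian matrix series bound \cite[Theorem 1.2]{tropp}. If $\Theta_i$ are fixed symmetric $n\times n$ matrices and $\xi_i$ are independent standard Gaussians, then
\begin{equation}\label{eq:tropp}
\Prob\Big(\Big\|\sum_i\xi_i\Theta_i\Big\|\ge a\Big)\le2n\exp\Big(-\frac{a^2}{2\norm{\sum_i\Theta_i^2}}\Big).
\end{equation}

\begin{Lemma}[The Remainder]\label{lem:rem}
For every $t$:
\begin{enumerate}[(a)]
\item $\Prob(\norm{E_t(X^k)}>\sigma/4)\le2n\exp(-\sigma^2/(64\kappa^2))$.
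\item If $\norm{W_{t+1}}\le\omega$, $\norm{V_t(s_t)}\le\omega$ and $\norm{x-X^k}\le r$, then $\norm{E_t(x)-E_t(X^k)}\le5L\omega r$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The derivative of $D\Phi$ in direction $v$ has rows $\nabla^2\Phi_i\,v$. So Assumption \ref{ass:smooth} gives $\sum_i\norm{\nabla^2\Phi_i(x)v}^2\le\kappa^2\norm v^2$. This is the first bound below, and the second follows by Cauchy--Schwarz:
\begin{equation}\label{eq:var}
\Big\|\sum_i(\nabla^2\Phi_i(x))^2\Big\|\le\kappa^2,\qquad\norm{\Phi''(x)[a]}\le\kappa\norm a .
\end{equation}
By \eqref{eq:resid},
\[
E_t(X^k)=\lambda_{t+1}F_{t+1}''(X^k_t)[W_{t+1}]+H_t''(X^k_t)[V_t(s_t)] .
\]
The vector $X^k_t$ is a function of $W_1,\dots,W_t$, so it is independent of $(W_{t+1},V_t(s_t))$. Given $X^k_t$, the matrix $E_t(X^k)$ is thus a Gaussian series with $\norm{\sum_i\Theta_i^2}\le2\kappa^2$. Part (a) follows from \eqref{eq:tropp}.

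For (b), we change first the residuals and then the point where the Hessians are evaluated. Between $x$ and $X^k$, the residual $p_{t+1}$ changes by at most $2Lr$, and $q_t$ by at most $Lr$. By \eqref{eq:var} and Assumption \ref{ass:smooth},
\[
\norm{E_t(x)-E_t(X^k)}\le3\kappa Lr+Lr\big(\norm{W_{t+1}}+\norm{V_t(s_t)}\big)\le5L\omega r,
\]
where we used $\kappa\le1\le\omega$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:track} and \ref{thm:main}}\label{sec:pf-track}

We use the following standard fact \cite[Theorem 2.1]{roberts}. Suppose $U$ is $C^2$, $e^{-U}$ is integrable, and $\nabla U$ grows at most linearly. Then the Langevin diffusion for $U$ does not explode, and it leaves the law proportional to $e^{-U}$ invariant. Its drift is locally Lipschitz, so the solution is strong and unique.

\begin{Lemma}[Stationarity]\label{lem:stat}
In the setting of Theorem \ref{thm:track}, let $Z^k$ solve \eqref{eq:sde}. For each fixed $\tau\ge0$, the conditional law of $Z^k(\tau)$ given $\cG_k$ is $\nu_k$, and $Z^k(\tau)$ is $k$-regular with probability at least $1-\delta$.
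\end{Lemma}

\begin{proof}
Given $\cG_k$, the drift is fixed, the initial point has law $\nu_k$, and $B$ is an independent Brownian motion. Invariance gives the first claim. The set $\mathcal A_k$ of $k$-regular points is determined by $U_k$ and $U_{k-1}$. Both are $\cG_k$-measurable, because $\cG_{k-1}\subset\cG_k$. Hence
\[
\Prob(Z^k(\tau)\in\mathcal A_k)=\E\,\nu_k(\mathcal A_k)=\Prob(X^k\in\mathcal A_k)\ge1-\delta .\qedhere
\]
\end{proof}

\begin{Lemma}[One Step]\label{lem:step}
Suppose $\mu I\preceq\nabla^2U\preceq\beta I$ on the closed ball of radius $r$ around $z$, $\norm{\nabla U(z)}\le G$, and $h\le1/(2\beta)$.
\begin{enumerate}[(a)]
\item For $x$ in this ball, $\norm{x-h\nabla U(x)-z+h\nabla U(z)}\le(1-\mu h)\norm{x-z}$.
\item Let $Z$ solve $dZ=-\nabla U(Z)\,d\tau+\sqrt2\,dB$ with $Z(0)=z$, and let $b=\sup_{\tau\le h}\sqrt2\norm{B(\tau)}$. If $2(hG+b)<r$, then
\[
\norm{Z(h)-z+h\nabla U(z)-\sqrt2B(h)}\le2\beta h(hG+b).
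\]
\end{enumerate}
\end{Lemma}

\begin{proof}
The vector in (a) equals $(I-h\bar H)(x-z)$, where $\bar H$ is the average Hessian on the segment from $z$ to $x$. The eigenvalues of $I-h\bar H$ lie in $[0,1-\mu h]$.

For (b), let $D$ be the supremum of $\norm{Z(\tau)-z}$ up to the earlier of $h$ and the first time $Z$ reaches the boundary of the ball. Then $D\le h(G+\beta D)+b$, so $D\le2(hG+b)<r$. Hence $Z$ stays inside the ball until time $h$. The quantity to be bounded is $\norm{\int_0^h(\nabla U(Z(\tau))-\nabla U(z))\,d\tau}$, which is at most $h\beta D$.
\end{proof}

The last lemma turns closeness in distance into closeness in total variation.

\begin{Lemma}[Smoothing]\label{lem:tv}
Let $(x,Z)$ be a random pair in which $Z$ has law $\nu\propto e^{-U}$, with $U\in C^1$. Let $\zeta$ be an independent standard Gaussian. For all $\alpha,\eta>0$,
\[
\TV(\mathrm{law}(x+\eta\zeta),\nu)\le\Prob(\norm{x-Z}>\alpha)+\frac\alpha{2\eta}+\frac\eta2\,\E\norm{\nabla U(Z)} .
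\]
\end{Lemma}

\begin{proof}
Two Gaussians with covariance $\eta^2I$ and means at distance at most $\alpha$ are within total variation $\alpha/(2\eta)$. By convexity, the first two terms bound the distance between the laws of $x+\eta\zeta$ and $Z+\eta\zeta$. For a fixed vector $a$, integrating the derivative of the density along $a$ gives $\TV(\mathrm{law}(Z+a),\nu)\le\frac12\E|\langle a,\nabla U(Z)\rangle|$. Averaging over $a=\eta\zeta$ gives the last term.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}\label{sec:pf-hard}

We use the notation of Section \ref{sec:hard}, with $T$ sufficiently large.

\begin{Lemma}[Parameters of the Hard Model]\label{lem:inst}
The model satisfies the three assumptions with the constants in Theorem \ref{thm:hard}.
\end{Lemma}

\begin{proof}
The dynamics are linear with norm at most $2$. The map $\Psi$ satisfies $D\Psi^\top D\Psi=I$ and has curvature $1/R=2\pi/\sqrt{\log T}$. It satisfies the third bound of Assumption \ref{ass:smooth} with constant $1/R^2$.

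The map $g$ is $C^3$, because $\chi$ vanishes near every discontinuity of $\bit$. Since $\Delta\ge T^5$, each partial derivative of order $j\in\{1,2,3\}$ of each entry of $g$ is $O(T^{1-3j})$. There are at most $T^{j+1}$ of them, so their joint Euclidean norm is $O(1/T)$. As $2\pi<7$, Assumption \ref{ass:smooth} follows.

Assumption \ref{ass:detect} follows from Example \ref{ex:detect}(a), with $\rho=0$ and $\gamma=2$. Finally, $F_t(X_{t-1})$ has independent centered Gaussian coordinates with variance at most $4^{T_2}T\le4T^{11}$. With probability at least $1-e^{-u}$, its norm is at most $2T^{11/2}(\sqrt n+\sqrt{2u})\le T^7u$.
\end{proof}

An increment close to $P/2$ cannot be told from one close to $-P/2$ by observations modulo $P$. The next lemma shows that such increments occur often enough to hide $\bit(X_T)$.

\begin{Lemma}[Hidden Bits]\label{lem:bits}
\begin{enumerate}[(a)]
\item $\Prob(\chi(X_T)\ne1)\le8/T$.
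\item Let $b$ be uniform on $\{0,1\}^n$ and independent of $Y^\circ$. The laws of $(Y^\circ,\bit(X_T))$ and $(Y^\circ,b)$ are within total variation $ne^{-\sqrt T/2}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Each coordinate of $X_T/\Delta$ is Gaussian with variance at least $T_1/P^2\ge1$. Its density modulo $1$ is therefore at most $2$. So it lies within $2T^{-2}$ of an integer with probability at most $8T^{-2}$. A union bound proves (a).

For (b), write $W_t=PQ_t+\Omega_t$ for $t\le T_1$, with $Q_t\in\mathbb Z^n$ and $\Omega_t\in[0,P)^n$. Put $Q=\sum_{t\le T_1}Q_t$. Let $\mathcal H$ be generated by the $\Omega_t$, the later $W_t$, and all the observation noise. Every $X_t$ modulo $P$ is $\mathcal H$-measurable, and hence so is $Y^\circ$. The vector $X_T-\Delta Q$ is also $\mathcal H$-measurable. Thus $\bit(X_T)$ equals $Q$ plus an $\mathcal H$-measurable vector, modulo $2$. It suffices to show that $Q$ modulo $2$ is nearly uniform given $\mathcal H$.

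Given $\mathcal H$, the integers $Q_{t,i}$ are independent. Let $\theta_{t,i}=\E[(-1)^{Q_{t,i}}\mid\Omega_{t,i}]$. The conditional law of $Q$ modulo $2$ is within total variation $\sum_i\prod_{t\le T_1}|\theta_{t,i}|$ of uniform. Let $\varphi$ be the standard Gaussian density. Comparing the even value $Q_{t,i}=0$ with the odd value $Q_{t,i}=-1$ gives
\[
\E|\theta_{t,i}|\le1-2\int_0^P\min\{\varphi(w),\varphi(w-P)\}\,dw\le1-2P\varphi(P)\le1-T^{-1/2}.
\]
The $\theta_{t,i}$ are independent and $T_1\ge T/2$. The expected distance is therefore at most $n(1-T^{-1/2})^{T_1}\le ne^{-\sqrt T/2}$.
\end{proof}

\section{Conclusions}

For detectable systems, the true nonlinear filter can be sampled in polynomial time when the curvature is at most of order $1/\sqrt{\log(dT/\epsilon)}$. At constant accuracy, and for fixed $L$ and $\sigma$, this threshold is optimal up to a constant factor. The proof extends the use of a linear initialization and local strong convexity from optimization to sampling, where convexity is needed only near the ground truth.

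The guarantee has limits. It concerns data drawn from the model, and it needs the state to be polynomially bounded. The algorithm updates the whole path, its running time has high degree, and we have not tested it numerically. Two questions remain open: whether a fixed-lag version has the same guarantee, and whether constant curvature is tractable when the nonlinearity also has a small Lipschitz constant. Our lower bound does not cover the latter case.

\end{document}
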